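# Optimal Difference Bounds for Co-Training Style Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In co-training, two learners supply each other with pseudo-labeled examples. Wang and Zhou bounded the error of a retrained learner by a statistical term, plus a multiple of the amount by which its teacher's error exceeds the difference between the two learners. We determine the best possible statistical term. If $u$ of $n$ unlabeled instances are selected by a consistency filter, the term is $\kappa\ln(|\mathcal H|/\delta)/l$ for $l$ labeled examples, with an explicit $\kappa\le 1+u^2/(2nl)$. The bound holds for every teacher, needs no side condition, and extends to any number of rounds. No rule with outputs in $\mathcal H$ can improve the constant $\kappa$. We also find the optimal term for VC classes up to absolute constants. Random selection, in contrast, can force a term of order $l^{-1/2}$.

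## 1 Introduction

Semi-supervised learning uses plentiful unlabeled data to make up for scarce labels. *Co-training* [3] does so with two learners, each of which labels instances for the other. The original algorithm gives the learners separate views of the data. Later variants use one view, with different learning algorithms [8] or different parameters [19].

Early analyses of co-training rely on independence or expansion between the views [3, 6, 2]. Wang and Zhou [15] proposed an analysis that needs no views. A teacher $h_1^0$ of error at most $a_0$ selects and labels $u$ instances. A student $h_2^1\in\mathcal H$ then minimizes the empirical risk on these and on $l$ labeled examples. Their main theorem asserts that, with probability $1-\delta$,

$$\operatorname{err}(h_2^1)\le \beta+\frac ul\big(a_0-d(h_1^0,h_2^1)\big), \tag{1}$$

where $d$ is the probability of disagreement and $\beta=\ln(|\mathcal H|/\delta)/l$. We call $\beta$ the *intercept*. The theorem has a side condition, which forces $ua_0$ to be at least of order $(|\mathcal H|/\delta)^2$, and its proof replaces a tail probability by one binomial term. Their later analysis [16] treats $i$ rounds of random selection. It is the strongest subsequent result of this form that we know, and its intercept is at least

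$$\sqrt{\frac{2\ln(2|\mathcal H|/\delta)}{l}}\,\sqrt{1+\frac{iu}{l}}. \tag{2}$$

Related work bounds a student's gain by its disagreement with the teacher for squared loss and convex classes [4], and studies pseudo-label selection under conditional independence [13].

These studies leave open which intercept is attainable in Eq. 1, and whether the selection of instances matters. We answer both questions. We give a selection rule whose intercept is $\kappa\ln(|\mathcal H|/\delta)/l$ and which also preserves the supervised error bound. Without extra unlabeled data, it replaces the first factor of Eq. 2 by at most half its square. A large pool removes the second factor as well. We prove that $\kappa$ is optimal over all ways of selecting and retraining within $\mathcal H$, and we obtain matching bounds for VC classes. We also show that the theorem of [15] can fail under random selection.

Several ingredients have precedents. Zhang and Zhou [18] edit pseudo-labels during co-training. Hanneke and Kpotufe [10, 11] minimize source error among hypotheses that do well on target data, which is how our filter is computed. Passing to a largest realizable subsample is familiar from sample compression [7]. Our lower bounds adapt Chernoff's change of measure [5] and the constructions of [1, 12]. Our VC rule fits a weighted combination of pseudo-labelers, as in [17].

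Section 2 fixes notation. Section 3 gives the selection rule and its guarantees, Section 4 studies optimality, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X$. Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$ that contains the ground truth $h^*$. The set $\mathcal L$ consists of $l$ independent draws from $\mathcal D$ labeled by $h^*$. The pool $\mathcal U$ consists of $n$ further independent draws, and repeated instances count separately. Throughout, $1\le u\le n$, and the usual measurability conditions are assumed. Write

$$d(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)],\qquad \operatorname{err}(f)=d(f,h^*),$$

and let $d_{\mathcal U}$ be the rate of disagreement on $\mathcal U$. For finite $\mathcal H$ with $|\mathcal H|\ge2$, put $K=\ln(|\mathcal H|/\delta)$ and $b_0=K/l$.

Our bounds involve the constant

$$\kappa=\kappa(l,u,n)=1+\frac{u^2}{nl+\sqrt{n^2l^2+l(2n+l)u^2}}.$$

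It is the root $\kappa\ge1$ of

$$l(\kappa-1)\big(2n\kappa+l(\kappa-1)\big)=u^2. \tag{3}$$

The left side is at least each of $2nl\kappa(\kappa-1)$ and $l(2n+l)(\kappa-1)^2$, and at most $l(2n+l)\kappa^2$. So, with $z=u/\sqrt{l(2n+l)}$,

$$\max\{1,z\}\le\kappa\le\min\Big\{1+z,\ 1+\frac{u^2}{2nl},\ \sqrt{1+\frac ul}\Big\}. \tag{4}$$

The last bound uses $\kappa^2-1\le2\kappa(\kappa-1)$ and $u\le n$.

Finally, let $\psi(w)=\sqrt{n^2+w^2}-n$, which is at most $w^2/(2n)$. If $w=n\sinh\eta$, then $\psi(w)=n(\cosh\eta-1)$. Eq. 3 can be rewritten as

$$l-\psi(u/\kappa)=l/\kappa. \tag{5}$$

## 3 Main Results

In this section $\mathcal H$ is finite. The process in [15] does not specify how instances are selected. We select them as follows.

**Filtered Co-Training Process:** *The teacher $h_1^0$ labels $\mathcal U$. Let $T$ be a largest set of these pseudo-labeled examples such that some member of $\mathcal H$ fits $\mathcal L\cup T$ without error. Draw $\min\{u,|T|\}$ examples from $T$ uniformly without replacement, and add them to $\mathcal L$ to form $\sigma_2$. The student $h_2^1$ is any empirical risk minimizer on $\sigma_2$ in $\mathcal H$. The other learner is updated symmetrically.*

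The teacher may be any classifier built independently of $\mathcal U$. It may depend on $\mathcal L$, and it need not fit $\mathcal L$ or belong to $\mathcal H$. The set $T$ can be found by one weighted empirical risk minimization, with weight $n+1$ on each labeled example.

Under random selection, a hypothesis can make up for mistakes on $\mathcal L$ by imitating the teacher's mistakes. After filtering, a single mistake on $\sigma_2$ eliminates it. Moreover, the filter has examined all $n$ instances, so the $u$ selected examples carry information about the whole pool.

**Theorem 1.** *In the Filtered Co-Training Process, with probability at least $1-\delta$, every empirical risk minimizer $h_2^1$ satisfies*

$$\operatorname{err}(h_2^1)\le\min\Big\{b_0,\ \kappa b_0+\frac ul\big(\operatorname{err}(h_1^0)-d(h_1^0,h_2^1)\big)\Big\}, \tag{6}$$

*and more generally, for all $w\in[0,u]$,*

$$\big(l-\psi(w)\big)\operatorname{err}(h_2^1)+w\big(d(h_1^0,h_2^1)-\operatorname{err}(h_1^0)\big)\le K. \tag{7}$$

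*Let $\hat a=1-|T|/n$ be the fraction of the pool rejected by the filter. It also holds with probability at least $1-\delta$ that every minimizer satisfies*

$$\operatorname{err}(h_2^1)\le b_0+\frac ul\big(\hat a-d_{\mathcal U}(h_1^0,h_2^1)\big)\le b_0. \tag{8}$$

**Proof.** Write $g=h_1^0$. Some hypothesis fits $\sigma_2$, so the minimizers are exactly the hypotheses that fit it. Fix $h\in\mathcal H$, let $S_h$ be the event that $h$ fits $\sigma_2$, and put

$$e_h=\operatorname{err}(h),\qquad \Delta=d(g,h)-\operatorname{err}(g),\qquad Z=n\big(d_{\mathcal U}(g,h)-d_{\mathcal U}(g,h^*)\big).$$

First consider the draw from $T$. Let $m$ be the number of examples of $T$ that $h$ does not fit. The correctly pseudo-labeled examples form a candidate for $T$, so $\hat a\le d_{\mathcal U}(g,h^*)$. Therefore

$$m\ge n\big(d_{\mathcal U}(g,h)-\hat a\big)\ge Z. \tag{9}$$

If $|T|>u$, the draw misses these $m$ examples with probability at most $(1-m/|T|)^u$. If $|T|\le u$, it misses them only when $m=0$. In both cases, for $0\le\eta\le u/n$,

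$$\Pr[S_h\mid\mathcal L,g,\mathcal U,T]\le\mathbf 1[h\text{ fits }\mathcal L]\exp(-um/n)\le\mathbf 1[h\text{ fits }\mathcal L]\exp(-\eta Z). \tag{10}$$

Next consider the pool. Given $\mathcal L$ and $g$, the variable $Z$ is a sum of $n$ independent terms. Each is $+1$ with probability $(e_h+\Delta)/2$, is $-1$ with probability $(e_h-\Delta)/2$, and is $0$ otherwise. Hence

$$\begin{aligned}\mathbb E[\exp(-\eta Z)\mid\mathcal L,g]&=\big(1+e_h(\cosh\eta-1)-\Delta\sinh\eta\big)^n\\&\le\exp\big(ne_h(\cosh\eta-1)-n\Delta\sinh\eta\big).\end{aligned} \tag{11}$$

For $w\in[0,u]$, define $\eta$ by $n\sinh\eta=w$. Then $\eta\le u/n$, so

$$\Pr[S_h\mid\mathcal L,g]\le\mathbf 1[h\text{ fits }\mathcal L]\exp\big(\psi(w)e_h-w\Delta\big)\qquad\text{for every }w\in[0,u].$$

Whether $h$ violates Eq. 7 for some $w$ is determined by $g$. If it does, the exponential for that $w$ is at most $\exp(le_h-K)$. Since $h$ fits $\mathcal L$ with probability at most $\exp(-le_h)$, the probability that $h$ is a minimizer and violates Eq. 7 is at most $\exp(-K)$. A union bound proves Eq. 7. Taking $w=0$ and $w=u/\kappa$, and using Eq. 5, gives Eq. 6.

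Lastly, the first inequality of Eq. 10 gives $\mathbb E[\mathbf 1_{S_h}\exp(le_h+um/n)]\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, every minimizer has $le_h+um/n\le K$. Together with Eq. 9, this is the first inequality of Eq. 8. The second holds because $T$ is largest, so every $h$ that fits $\mathcal L$ has $d_{\mathcal U}(g,h)\ge\hat a$. □

For a large pool, Theorem 1 gives exactly the bound asserted in [15], without its side condition. Indeed, $h^*$ never violates Eq. 7, so the proof also works with $K'=\ln((|\mathcal H|-1)/\delta)$. If $n\ge u^2|\mathcal H|K/(2l)$, then $(\kappa-1)K'<1/|\mathcal H|<K-K'$, so the intercept $\kappa K'/l$ is below $b_0$. Much smaller pools lose little: $n\ge u^2/l$ gives $\kappa\le3/2$, and $n=u=l$ gives $\kappa=4/3$.

Wang and Zhou point out that their bounds depend on error rates that are unknown in practice. Eq. 8 has the form of their bound, with constant one for every pool size, and it can be computed from the data.

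Eq. 7 also yields bounds that do not refer to the student's observed difference. Taking $w=u$ and using $d(h_1^0,h_2^1)\ge\operatorname{err}(h_2^1)-\operatorname{err}(h_1^0)$ gives

$$\operatorname{err}(h_2^1)\le\frac{K+2u\operatorname{err}(h_1^0)}{l+u/2}.$$

A poor teacher can help too. Suppose that $d(h_1^0,h)-\operatorname{err}(h_1^0)\ge\gamma\operatorname{err}(h)$ for some $\gamma>0$ and all $h\in\mathcal H$. Then $w=\min\{u,\gamma n\}$ gives $\operatorname{err}(h_2^1)\le K/(l+\gamma w/2)$.

We now iterate the process. In round $i$, the current teacher $h_1^{i-1}$ labels a fresh pool of $n$ instances. The filter is applied to all $i\cdot n$ pseudo-labeled examples produced so far, and $\sigma_2$ is rebuilt from $\mathcal L$ and $\min\{iu,|T|\}$ random members of $T$. Thus an example selected earlier may later be withdrawn. Each teacher may depend arbitrarily on the preceding rounds.

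**Theorem 2.** *Fix $i\ge1$ and let $\kappa_i=\kappa(l,iu,in)$. With probability at least $1-\delta$, every empirical risk minimizer $h_2^i$ satisfies*

$$\operatorname{err}(h_2^i)\le\min\Big\{b_0,\ \kappa_ib_0-\frac ul\sum_{j=0}^{i-1}\big(d(h_1^j,h_2^i)-\operatorname{err}(h_1^j)\big)\Big\}.$$

*Moreover, $\kappa_i\le\min\{\sqrt{1+iu/l},\ 1+iu^2/(2nl)\}$.*

**Proof.** Fix $h$ and put $\Theta=\sum_{j<i}(d(h_1^j,h)-\operatorname{err}(h_1^j))$. Over all $i$ pools, let $Z$ be the number of pseudo-labels that disagree with $h$ minus the number that disagree with $h^*$. Define $\eta\le u/n$ by $n\sinh\eta=u/\kappa_i$. Eq. 5, applied to $(l,iu,in)$, gives $in(\cosh\eta-1)=l(1-1/\kappa_i)$.

Eq. 11 holds for each pool conditionally on the past. Conditioning successively gives

$$\mathbb E\Big[\exp\Big(-\eta Z-l(1-1/\kappa_i)e_h+u\Theta/\kappa_i\Big)\ \Big|\ \mathcal L\Big]\le1.$$

Eqs. 9 and 10 apply to the last draw with $iu$ and $in$ in place of $u$ and $n$, conditionally on everything before that draw. Hence

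$$\mathbb E\big[\mathbf 1_{S_h}\exp\big((le_h+u\Theta)/\kappa_i\big)\big]\le\Pr[h\text{ fits }\mathcal L]\exp(le_h)\le1.$$

If $e_h\le b_0$, Markov's inequality shows that $h$ is a minimizer violating the theorem with probability at most $\exp(-K)$. If $e_h>b_0$, then $\Pr[S_h]\le\exp(-K)$ already. A union bound gives the result, and Eq. 4 bounds $\kappa_i$. □

The sum in Theorem 2 is the same as in Theorem 1 of [16], while the intercept of Eq. 2 has become $\kappa_ib_0$. In summary:

- Filtering preserves the supervised bound $b_0$, whatever the teachers do.
- With no additional unlabeled data, that is, with $n=u$, the intercept is at most $b_0\sqrt{1+iu/l}$.
- With pools of size $n\gg iu^2/l$, the intercept is $(1+o(1))b_0$.

## 4 Worst-Case Study

We now ask whether another way of selecting or retraining could achieve a smaller intercept.

### 4.1 Configurations

A *proper rule* is any procedure, possibly randomized, that receives $\mathcal L$, all of $\mathcal U$ and the teacher $g$ as a function, and returns some $\hat h\in\mathcal H$. This covers selection by confidence, reweighting and relabeling. Put

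$$F(h)=\operatorname{err}(h)+\frac ul\big(d(g,h)-\operatorname{err}(g)\big).$$

A rule has intercept $\beta$ if $\Pr[F(\hat h)>\beta]\le\delta$ for every $\mathcal D$, every $h^*\in\mathcal H$ and every fixed $g$. Let $\beta^*(\mathcal H)$ be the infimum of the intercepts of proper rules. It is nonnegative, as the case $g=h^*$ shows. We require $\hat h\in\mathcal H$, as does [15]. Otherwise returning $g$ would satisfy Eq. 1 trivially for $u\ge l$.

The lower bounds use two classes.

- The class $\mathcal H_2=\{h_+,h_-\}$ is defined on $\{o,x_+,x_-\}$. Both hypotheses are $+1$ at $o$. On the other two points $h_+$ is $+1$ and $h_-$ is $-1$. The teacher is $-1$ only at $x_-$.
- The class $\mathcal H_{V,k}=\{h_\theta:\theta\in[k]^V\}$ is defined on $\{o\}\cup([V]\times[k])$, where $[k]=\{1,\dots,k\}$. The hypothesis $h_\theta$ is $+1$ exactly at the points $(j,\theta_j)$. The class has $k^V$ members and VC dimension $V$. The teacher is identically $-1$.

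### 4.2 Results on Two Hypotheses

**Theorem 3.** *Let $K=\ln(2/\delta)$ and $b_0=K/l\le1/2$. For all $u\le n$,*

$$\Big(1-b_0-\frac2{\sqrt K}-\frac2K\Big)\kappa b_0\le\beta^*(\mathcal H_2)\le\kappa b_0.$$

**Proof.** The upper bound is Theorem 1. We show that for $0<s\le l/2$, every proper rule has an instance on which

$$\Pr[F(\hat h)=\kappa s/l]\ge\tfrac12\exp\big(-s-s^2/l-2\sqrt s\big). \tag{12}$$

Define $\eta$ by $n\sinh\eta=u/\kappa$, and put

$$p=c\exp(\eta),\qquad q=c\exp(-\eta),\qquad r=(\sqrt p-\sqrt q)^2=2c(\cosh\eta-1).$$

Choose $c>0$ so that $l(p+q)+nr=s$. Then $c\eta^2\le r\le p+q\le s/l\le1/2$. In the first instance the target is $h_+$, and $x_+,x_-$ have masses $p,q$. In the second the target is $h_-$, and the masses are exchanged. The remaining mass is at $o$.

In either instance the wrong hypothesis has $lF=l(p+q)+u(p-q)$. By Eq. 5,

$$\frac{lF}{\kappa}=\big(l-n(\cosh\eta-1)\big)\,2c\cosh\eta+2cn\sinh^2\eta=l(p+q)+nr=s.$$

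It remains to bound the probability of returning the wrong hypothesis. Let $P,Q$ be the two laws of $\mathcal U$. In both instances, $\mathcal L$ consists only of copies of $(o,+1)$ with probability $(1-p-q)^l$. So the two error probabilities sum to at least

$$(1-p-q)^l\sum_{\mathcal U}\min\{P(\mathcal U),Q(\mathcal U)\}.$$

Let $N_\pm$ count the occurrences of $x_\pm$ in $\mathcal U$. Then $\min\{P,Q\}=\sqrt{PQ}\exp(-\eta|N_+-N_-|)$. Also $\sqrt{PQ}=(1-r)^nR$, where $R$ is the product law that gives each of $x_\pm$ mass $c/(1-r)$. Under this law,

$$\mathbb E_R\big[\eta^2(N_+-N_-)^2\big]=\frac{2cn\eta^2}{1-r}\le4nr\le4s.$$

By the Jensen and Cauchy–Schwarz inequalities, the error probabilities therefore sum to at least $(1-p-q)^l(1-r)^n\exp(-2\sqrt s)$. Since $\ln(1-y)\ge-y(1+s/l)$ for $0\le y\le s/l\le1/2$, Eq. 12 follows.

Now take $s=K-K^2/l-2\sqrt K-2$. If $s\le0$, there is nothing to prove. Otherwise the right side of Eq. 12 is at least $\frac12\exp(2-K)>\delta$, so $\beta^*(\mathcal H_2)\ge\kappa s/l$. □

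As $\delta\to0$ and $b_0\to0$, the ratio of the two bounds tends to one, uniformly in $u$ and $n$. Thus $\kappa$ is the exact leading constant. Ordinary empirical risk minimization on $u$ filtered examples matches the best proper rule that uses the whole pool.

We record one more consequence. Suppose that $\delta\le1/8$ and $t=\ln(1/\delta)\le l$. For $s=t/100$, the right side of Eq. 12 is at least $\exp(-t/3-t/50-t/5)>\delta$. Hence

$$\beta^*(\mathcal H_2)\ge\frac{\kappa t}{100\,l}. \tag{13}$$

### 4.3 Results on Large Classes

The next theorem covers fixed confidence levels and infinite classes. The symbol $\asymp$ means equality up to absolute constant factors.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following hold for all $u\le n$ and $\delta\le1/8$, with $t=\ln(1/\delta)$.*

*(a) If $N\ge2$ and $\ln(N/\delta)\le c_0l$, then*

$$\sup_{|\mathcal H|\le N}\beta^*(\mathcal H)\asymp\frac{\kappa\ln(N/\delta)}{l}.$$

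*(b) For an integer $V\ge1$, put*

$$\varepsilon_0=\frac{V+t}{l},\qquad\varepsilon_1=\frac{V\ln(1/\varepsilon_0)+t}{l+n},\qquad\varepsilon=\varepsilon_0+\varepsilon_1.$$

*If $\varepsilon_0\le c_0$, then*

$$\sup_{\mathrm{VC}(\mathcal H)\le V}\beta^*(\mathcal H)\asymp\varepsilon+\frac ul\sqrt{\varepsilon\varepsilon_1}.$$

*Both upper bounds also hold for teachers trained on $\mathcal L$.*

The proof uses two published results, in which $C$ is an absolute constant.

- **Optimal PAC learning** (Hanneke [9]). If $\mathrm{VC}(\mathcal H)\le V$, one can construct from $\mathcal L$ a classifier $f$, not necessarily in $\mathcal H$, such that $\operatorname{err}(f)\le C(V+\ln(1/\delta))/l$ with probability at least $1-\delta$.
- **Relative approximation** (Li, Long and Srinivasan [14]). Let $\rho,\nu\in(0,1/2]$ and $m\ge C(V\ln(1/\nu)+\ln(1/\delta))/(\rho^2\nu)$. Let $\mathcal D_m$ be the empirical measure of $m$ independent draws. For a family of sets of VC dimension at most $V$, with probability at least $1-\delta$, every member $B$ satisfies

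$$|\mathcal D_m(B)-\mathcal D(B)|\le\rho\big(\nu+\mathcal D_m(B)\big). \tag{14}$$

In [14] the right side has $\nu+\mathcal D_m(B)+\mathcal D(B)$. Applying that version with $\rho/3$ gives Eq. 14.

**Proof.** *Upper bounds.* Part (a) follows from Theorem 1. For (b), let $\nu=C'\varepsilon$ with $C'$ a large absolute constant. Since $\varepsilon\le\varepsilon_0(1+\ln(1/\varepsilon_0))$, a small enough $c_0$ ensures $\varepsilon_0\le\nu\le1/2$.

If $n<l$, return any $\hat h\in\mathcal H$ that fits $\mathcal L$. Eq. 14, applied on $\mathcal L$ to the error sets with $\rho=1/2$, gives $\operatorname{err}(\hat h)\le\nu/2$. This suffices, because $F(\hat h)\le(1+u/l)\operatorname{err}(\hat h)$ and, in this case, $\varepsilon\le3\varepsilon_1$.

If $n\ge l$, put $\rho=\frac12\sqrt{\varepsilon_1/\varepsilon}$ and $\omega=l+(l+u)\rho$. Train Hanneke's classifier $f$ on $\mathcal L$, and return

$$\hat h\in\arg\min_{h\in\mathcal H}\ \big\{u\,d_{\mathcal U}(h,g)+\omega\,d_{\mathcal U}(h,f)\big\}.$$

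Condition on $\mathcal L$, $f$ and $g$. Apply Eq. 14 on $\mathcal U$ to three families: the sets $\{h\ne h^*,\,g=h^*\}$ for $h\in\mathcal H$, the sets $\{h\ne h^*,\,g\ne h^*\}$ for $h\in\mathcal H$, and the single set $\{f\ne h^*\}$. Each family has VC dimension at most $V$, and $n\rho^2\nu\ge C'(V\ln(1/\varepsilon_0)+t)/8$. Allowing failure probability $\delta/4$ for each family and for $f$, we may assume that all three approximations hold and that $\operatorname{err}(f)=O(\varepsilon_0)$.

Let $p,q$ be the masses of the first two sets for $h=\hat h$, and let $\hat p,\hat q$ be their empirical masses. Then

$$\begin{aligned}lF(\hat h)&=l(p+q)+u(p-q)\\&\le l(\hat p+\hat q)+u(\hat p-\hat q)+(l+u)\rho(2\nu+\hat p+\hat q)\\&\le\omega\,d_{\mathcal U}(\hat h,h^*)+u\big(d_{\mathcal U}(\hat h,g)-d_{\mathcal U}(h^*,g)\big)+2\omega\nu\\&\le2\omega\,d_{\mathcal U}(f,h^*)+2\omega\nu.\end{aligned}$$

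The last step uses the triangle inequality through $f$, and then compares the objective values of $\hat h$ and $h^*$. Eq. 14 gives $d_{\mathcal U}(f,h^*)\le2\operatorname{err}(f)+\nu=O(\varepsilon)$. As $\omega\le2l+u\rho$, the upper bound follows.

*Lower bounds.* For integers $V\ge1$ and $k\ge2^{16}$, put

$$A=V\ln k,\quad\alpha_0=\frac{V+t}l,\quad\alpha_1=\frac{A+t}{l+n},\quad\alpha=\alpha_0+\alpha_1,\quad G=\alpha+\frac ul\sqrt{\alpha\alpha_1}.$$

We claim that if $k\alpha\le1$, then

$$\max\{\beta^*(\mathcal H_2),\ \beta^*(\mathcal H_{V,k})\}\ge G/1600. \tag{15}$$

Suppose first that $t\ge A$. Then $\alpha\le4t/l$ and $\alpha_1\le4t/(2n+l)$. Eq. 4 gives $G\le4(1+z)t/l\le8\kappa t/l$, and Eq. 13 proves the claim.

Now suppose that $t<A$, so that $l\alpha\le4A$ and $n\alpha_1\le2A$. Set

$$c=\frac1{800},\qquad\lambda=\frac{c\alpha_0}V,\qquad\tau=\frac{c\alpha_1}V,\qquad\mu=(\sqrt\lambda+\sqrt\tau)^2.$$

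Then $V\mu\le2c\alpha$, and so $lV\mu\le8cA$. For target $h_\theta$, give mass $\lambda$ to each point $(j,\theta_j)$, mass $\mu$ to every other grid point, and the rest to $o$. This is possible because $kV\mu\le2c<1$. The mass of $o$ does not depend on $\theta$.

If the index of the output differs from $\theta$ in $W$ coordinates, then

$$F(\hat h)=W\Big(\mu+\lambda+\frac ul(\mu-\lambda)\Big)\ge\frac{cW}{V}\,G,$$

since $\mu\ge\lambda+\tau$ and $\mu-\lambda=\tau+2\sqrt{\lambda\tau}\ge\sqrt{\tau(\lambda+\tau)}$. So it suffices to prove $\Pr[W\ge V/2]>\delta$ for uniformly random $\theta$.

We bound the mutual information $I$ between $\theta$ and the data. The examples are independent given $\theta$, so $I$ is at most the sum of the mutual informations of the single examples. Averaged over $\theta$, a grid point has mass $\bar\mu=((k-1)\mu+\lambda)/k\ge(1-1/k)\mu$. Bounding relative entropy by the $\chi^2$ divergence, one unlabeled instance contributes at most

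$$\frac{V(1-1/k)(\mu-\lambda)^2}{\bar\mu}\le\frac{V(\mu-\lambda)^2}{\mu}\le4V\tau.$$

The pool thus contributes at most $8cA$. For $\mathcal L$ there are two cases.

- If $t\le V$, one labeled example contributes $V\big(\lambda\ln k+(k-1)\mu\ln\frac k{k-1}\big)\le V\lambda\ln k+V\mu$. Since $lV\lambda\le2cV$, the total is at most $10cA$.
- If $t>V$, we condition on the event that $\mathcal L$ has no positive example. Its probability is $(1-V\lambda)^l\ge\exp(-4ct)$ for every $\theta$. After conditioning, $\theta$ is still uniform and the examples are still independent given $\theta$. Each labeled example contributes $\frac{V(k-1)\mu}{1-V\lambda}\ln\frac k{k-1}\le2V\mu$, so the total is at most $16cA$.

In both cases $I\le24cA$, where in the second case $I$ refers to the conditional law.

An output independent of $\theta$ has $W<V/2$ with probability at most $2^Vk^{-V/2}\le\exp(-A/4)$. Let $\pi$ be the probability of $W<V/2$ for the actual rule, again conditional in the second case. Data processing for relative entropy gives Fano's inequality $I\ge\pi A/4-\ln2$. Therefore $\pi\le96c+4\ln2/A<1/2$. Unconditionally, $\Pr[W\ge V/2]\ge\frac12\exp(-4ct)>\delta$, which proves Eq. 15.

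For (a) with $N<2^{16}$, we have $\ln(N/\delta)\le7t$, and Eq. 13 applies. For larger $N$, take $k=2^{16}$ and $V=\lfloor\log_kN\rfloor$. Both $V+t$ and $A+t$ are then of order $\ln(N/\delta)$. So $k\alpha\le1$ for small $c_0$, and $G\asymp\kappa\ln(N/\delta)/l$ by Eq. 4.

For (b), take $k=\lfloor\varepsilon_0^{-1/2}\rfloor$. For small $c_0$ we have $k\ge2^{16}$ and $k\alpha\le\sqrt{\varepsilon_0}\,(1+\ln(1/\varepsilon_0))\le1$. Moreover, $\alpha_0=\varepsilon_0$ and $\varepsilon_1/3\le\alpha_1\le\varepsilon_1$. Eq. 15 completes the proof. □

Theorem 4 identifies how much unlabeled data a bound of the form of Eq. 1 needs in the worst case. For finite classes, an intercept of order $b_0$ is attainable exactly when $l+n=\Omega(u^2/l)$. For VC classes at fixed confidence, an intercept of the optimal supervised order $V/l$ is attainable exactly when

$$l+n=\Omega\Big(\big(l+u^2/l\big)\ln(l/V)\Big).$$

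### 4.4 Further Results and Discussion

Finally, we show that the filter cannot be dropped.

**Theorem 5.** *Let $s_l>0$ satisfy $s_l=o(l^{-1/2})$. For all large $l$, there is an instance with $|\mathcal H|=3$ and a teacher in $\mathcal H$ of error $1/4$ for which the following holds. If $u=l$ instances are selected at random, then with probability greater than $1/5$ the unique empirical risk minimizer has $F=2s_l$.*

**Proof.** Give the points $x_1,x_2,x_3$ masses $1/8,1/8,s_l$, and put the remaining mass on a fourth point. Let $\mathcal H=\{h^*,g,h\}$, where $h^*$ is identically $+1$, the teacher $g$ is negative exactly on $\{x_1,x_2\}$, and $h$ is negative exactly on $\{x_1,x_3\}$. Then $\operatorname{err}(h)=d(g,h)=1/8+s_l$, so $F(h)=2s_l$.

Let $L_j$ and $U_j$ count $x_j$ among the labeled and the selected examples. The numbers of training mistakes of $h^*$, $g$ and $h$ are

$$U_1+U_2,\qquad L_1+L_2,\qquad L_1+L_3+U_2+U_3.$$

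So $h$ is the unique minimizer when both $U_1-L_1$ and $L_2-U_2$ exceed $L_3+U_3$. The vector $(U_1-L_1,\,L_2-U_2)/\sqrt l$ converges in distribution to a centered Gaussian with positive correlation, whereas $(L_3+U_3)/\sqrt l\to0$ in probability. The probability of the event therefore has a limit of at least $1/4$. □

Take $s_l=l^{-2/3}$, $\delta=1/5$, $a_0=1/4$ and $b_0=(\ln15)/l$. The side condition of [15] is $lb_0\le e\sqrt[M]{M!}-M$ with $M=ua_0$. It holds when $l$ is a large multiple of four, because its right side is at least $\frac12\ln(2\pi M)$ by Stirling's bound. Yet $2s_l>b_0$. Theorem 1 of [15] therefore fails for random selection when only the stated error bound is assumed of the teacher. On the same instance and the same $u$ unlabeled points, filtering gives intercept $4b_0/3$.

The teacher in this example typically does not fit $\mathcal L$. If a teacher both belongs to $\mathcal H$ and fits $\mathcal L$, the filter rejects nothing and our process coincides with random selection. Theorem 1 with $n$ large then validates the bound of [15] for that case.

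## 5 Conclusion

We have determined the optimal intercept in the difference bound for co-training. A consistency filter attains $\kappa\ln(|\mathcal H|/\delta)/l$ for every teacher and preserves the supervised guarantee. The bound extends to many rounds and has a version computable from the data. The constant $\kappa$ is exact in the high-confidence limit, and the bounds for finite and VC classes are tight up to absolute constants for every $\delta\le1/8$.

The analysis assumes that the student's class contains the ground truth, and the filter needs an empirical risk minimization oracle for that class. The optimal rule for VC classes also uses a second pseudo-labeler and weights. Extending the exact constant to noisy labels, and finding efficient filters for particular classes, remain open.

## References

1. Auer, P., Ortner, R.: A new PAC bound for intersection-closed concept classes. Machine Learning **66** (2007) 151–163
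2. Balcan, M.F., Blum, A., Yang, K.: Co-training and expansion: Towards bridging theory and practice. In: NIPS 17 (2005) 89–96
3. Blum, A., Mitchell, T.: Combining labeled and unlabeled data with co-training. In: COLT (1998) 92–100
4. Charikar, M., Pabbaraju, C., Shiragur, K.: Quantifying the gain in weak-to-strong generalization. In: NeurIPS (2024)
5. Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics **23** (1952) 493–507
6. Dasgupta, S., Littman, M., McAllester, D.: PAC generalization bounds for co-training. In: NIPS 14 (2002) 375–382
7. David, O., Moran, S., Yehudayoff, A.: Supervised learning through the lens of compression. In: NIPS (2016)
8. Goldman, S., Zhou, Y.: Enhancing supervised learning with unlabeled data. In: ICML (2000) 327–334
9. Hanneke, S.: The optimal sample complexity of PAC learning. Journal of Machine Learning Research **17**(38) (2016) 1–15
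10. Hanneke, S., Kpotufe, S.: On the value of target data in transfer learning. In: NeurIPS (2019)
11. Hanneke, S., Kpotufe, S.: Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189
12. Hanneke, S., Larsen, K.G., Zhivotovskiy, N.: Revisiting agnostic PAC learning. In: FOCS (2024). arXiv:2407.19777
13. Lang, H., Vijayaraghavan, A., Sontag, D.: Training subset selection for weak supervision. In: NeurIPS (2022). arXiv:2206.02914
14. Li, Y., Long, P.M., Srinivasan, A.: Improved bounds on the sample complexity of learning. Journal of Computer and System Sciences **62** (2001) 516–527
15. Wang, W., Zhou, Z.H.: Analyzing co-training style algorithms. In: ECML (2007) 454–465
16. Wang, W., Zhou, Z.H.: Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403 (2017)
17. Wegel, T., So, G., Park, J., Yang, F.: On the sample complexity of semi-supervised multi-objective learning. In: NeurIPS (2025)
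18. Zhang, M.L., Zhou, Z.H.: CoTrade: Confident co-training with data editing. IEEE Transactions on Systems, Man, and Cybernetics, Part B **41** (2011) 1612–1626
19. Zhou, Z.H., Li, M.: Semi-supervised regression with co-training. In: IJCAI (2005) 908–913
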